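\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\Reg}{\mathfrak{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Empirical Bayes with Known Standard Errors\\ and an Unknown Noise Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequence model $X_i=\theta_i+\sigma_iU_i$ with one observation per unit, when neither the prior nor the noise distribution is known. The $\sigma_i$ are observed, bounded away from zero and infinity, and independent of $(\theta_i,U_i)$. Regret is measured against an oracle who knows both distributions. For priors on a known bounded interval, and Gaussian noise with exponentially tailed additive outliers of the Mallows (1978) type, there are three regimes. The minimax regret is bounded away from zero if the $\sigma_i$ are equal. It is $n^{-1/2+o(1)}$ if they take finitely many values, at least two. It is $n^{-1+o(1)}$ if they have a density bounded above and below on an interval. Joint nonparametric maximum likelihood attains both rates, with no contamination level to choose. For a class of log-concave noise densities that includes those of Huber (1964), the second rate becomes logarithmic and the third becomes $n^{-4/5}$ up to logarithms. In the third regime there is also a rule whose regret tends to zero for every noise distribution and every prior of finite variance.
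\end{abstract}

\section{Introduction}

In the heteroskedastic sequence model one pair $(X_i,\sigma_i)$ is observed for each of $n$ units,
\[
X_i=\theta_i+\sigma_iU_i ,
\]
and the $\theta_i$ are to be estimated under quadratic loss. We take $(\theta_i)$, $(\sigma_i)$ and $(U_i)$ to be three independent iid sequences, with prior $G$ for $\theta_i$ and density $\psi$ for $U_i$. When $\psi$ is the standard Gaussian density $\varphi$, the Bayes rule is $x+\sigma^2\partial_x\log p(x\mid\sigma)$, where $p$ is the marginal density. This is Tweedie's formula; see Robbins \cite{robbins} and Efron \cite{efron}. For light-tailed priors the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz \cite{kw} then comes within $(\log n)^C/n$ of the Bayes risk \cite{jz,soloff,chenwu}.

These guarantees presume that $\psi$ is known. Koenker and Gu \cite{kg}, working with equal $\sigma_i$, propose to replace $\varphi$ in the NPMLE by the least favorable density of Huber \cite{huber} or of Mallows \cite{mallows}, at a contamination level $\epsilon$ chosen by the user. They compare the resulting rules by simulation with an oracle who knows both $G$ and $\psi$. The substitution helps when the noise is not Gaussian. But the best $\epsilon$ changes with the noise, and under contaminated normal noise the best of their rules still has mean squared error about 30 percent above the oracle's.

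We ask whether that oracle can be matched, and at what rate. The answer depends on how many values the $\sigma_i$ take. For bounded priors, and the two noise classes defined in Sections \ref{sec:mallows} and \ref{sec:huber}, the minimax regret is as follows.
\[
\begin{array}{l|ccc}
\text{Noise class} & \text{One value} & \text{Finitely many} & \text{A continuum}\\ \hline
\text{Mallows} & \text{constant} & n^{-1/2+o(1)} & n^{-1+o(1)}\\
\text{Log-concave} & \text{constant} & (\log n)^{-\Theta(1)} & n^{-4/5+o(1)}
\end{array}
\]
All the upper bounds are attained by maximizing the likelihood jointly in $G$ and $\psi$. The exponents in the last column could not be improved even if the noise were known to be Gaussian or Laplace, respectively. We prove two further results for that column. Regret is bounded, up to logarithms, by the squared Hellinger error of the fitted marginal, even when the working likelihood is wrong. And the Bayes risk can be attained in the limit with no assumption on the noise distribution.

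Earlier work on non-Gaussian noise has needed near normality or extra data, or has used a different benchmark. Chen, Deb and Ignatiadis \cite{cdi} bound the regret of the Gaussian NPMLE with a term that vanishes as the noise becomes normal. Jung and Gao \cite{junggao} allow a fraction $\epsilon$ of arbitrary training data and compete with the Gaussian Bayes rule, at a cost of $\epsilon^{2-o(1)}$. Torres \cite{torres} develops Tweedie formulas for other known noise distributions. Ignatiadis, Saha, Sun and Muralidharan \cite{aurora} handle unknown noise by using replicates.

That variation in $\sigma_i$ carries information about the noise is not new. Delaigle and Meister \cite{dm} use it to estimate a parameter of the error variance. After division by $\sigma_i$ our model is the random coefficient regression of Beran and Hall \cite{beranhall}, who estimate both coefficient distributions through their moments. The closest work is that of Gaillac \cite{gaillac}, who predicts individual coefficients in such regressions. He uses a minimum distance fit or, for continuous regressors, a formula of the type \eqref{eq:quantile} below, for which he obtains rates under smoothness conditions. Our contribution is the minimax theory in the table and the two further results just described.

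\section{Regret and a Quantile Identity}

We call the $\sigma_i$ standard errors, although $U_i$ need not have unit variance. It is convenient to work with the precision $A_i=1/\sigma_i$ and the $z$-score
\[
Y_i=X_i/\sigma_i=A_i\theta_i+U_i .
\]
The distribution $\nu$ of $A_i$ is fixed and supported in $I=[a_-,a_+]\subset(0,\infty)$. We call the design \emph{degenerate} if $\nu$ is a point mass, and \emph{finite} if its support is finite with at least two points. We call it \emph{continuous} if $\nu$ has a density bounded away from zero and infinity on $I$. The Bayes rule is $\delta_{G,\psi}=N/f$, with $0/0=0$, where
\[
f(y,a)=\int\psi(y-a\theta)\,dG(\theta),\qquad
N(y,a)=\int\theta\,\psi(y-a\theta)\,dG(\theta).
\]
A rule $\hat\delta$ fitted to $n$ units and applied to a further unit $(\theta,Y,A)$ has regret
\[
\E(\hat\delta(Y,A)-\theta)^2-\E(\delta_{G,\psi}(Y,A)-\theta)^2
=\E(\hat\delta(Y,A)-\delta_{G,\psi}(Y,A))^2 .
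\]
This is also the average regret in a compound problem with $n+1$ units, each estimated by the rule fitted to the others. Let $\GG$ be the set of all priors on $[-1,1]$. Any other known bound reduces to this one by a change of units. For a class $\mathcal P$ of noise densities, $\Reg_n(\mathcal P)$ denotes the minimax regret over $G\in\GG$ and $\psi\in\mathcal P$.

We first record what can be done with equal standard errors and an unrestricted prior. In that setting no change of likelihood improves on the Gaussian formula in the worst case.

\begin{proposition}\label{prop:equal}
Let $\sigma_i\equiv1$, and fix $\epsilon\in(0,1)$ and $v>0$. Let $G$ range over all priors of finite variance. Let $U=Z+W$, where $Z$ is standard Gaussian and $W$ ranges over the symmetric variables independent of $Z$ with $\PP(W\ne0)\le\epsilon$ and $\E W^2\le v$. Tweedie's formula, applied to the true marginal density, has regret at most $v$. Every rule has worst case regret at least $v$, even if it is given the true marginal density.
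\end{proposition}

The obstacle is that an outlier may belong either to the signal or to the noise. Unequal standard errors separate the two, since only the noise scales with $\sigma_i$. Let $F(y,a)$ and $Q(\tau,a)$ be the distribution and quantile functions of $Y$ given $A=a$. If $\psi$ is positive, bounded and continuous and $\E|\theta|<\infty$, differentiation under the integral gives $\partial_aF=-N$. Hence
\begin{equation}\label{eq:quantile}
\delta_{G,\psi}(y,a)=-\frac{\partial_aF(y,a)}{\partial_yF(y,a)}
=\partial_aQ(\tau,a)\Big|_{\tau=F(y,a)} .
\end{equation}
The posterior mean is the slope of the quantile regression curve of $z$-score on precision that passes through the observation. This is a case of the identity of Hoderlein and Mammen \cite{hm}; see also \cite{gls}. Neither $G$ nor $\psi$ appears on the right.

An integrated form of \eqref{eq:quantile} gives an estimate of risk that does not even require a density. Put $r=\log n$, $b=n^{-1/8}$ and $S_i=\{j:b\le|A_j-A_i|\le2b\}$. With empty averages read as zero, define
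\[
\hat\Lambda(\delta)=\frac1n\sum_{i=1}^n\Big\{\delta(Y_i,A_i)^2
-\frac2{|S_i|}\sum_{j\in S_i}\frac1{A_j-A_i}\int_{Y_i}^{Y_j}\delta(y,A_i)\,dy\Big\}.
\]
Let $\mathcal C_r$ be the set of $r$-Lipschitz functions on $\RR\times I$ that vanish for $|y|\ge r$. Minimizing $\hat\Lambda$ over $\mathcal C_r$ is a convex problem.

\begin{theorem}\label{thm:universal}
Suppose that the design is continuous and that $\hat\delta$ minimizes $\hat\Lambda$ over $\mathcal C_r$. For every prior of finite variance and every distribution of $U$,
\[
\E\big(\hat\delta(Y,A)-\E[\theta\mid Y,A]\big)^2\longrightarrow0 .
\]
\end{theorem}

Both results are proved in Appendix \ref{app:A}. To obtain rates we now restrict the noise.

\section{Mallows Contamination}\label{sec:mallows}

In the model of Mallows the noise is Gaussian plus an occasional independent outlier. For $\epsilon\in(0,1)$ and $\lambda>0$ let
\[
\MM=\Big\{\varphi*K:\ K(\{0\})\ge1-\epsilon,\ \int e^{\lambda|w|}\,dK(w)\le2\Big\},
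\]
where $K$ denotes a probability measure. The outliers need not be symmetric, and $\epsilon$ may exceed one half. Instead of fixing $K$ at a least favorable value, we estimate it:
\begin{equation}\label{eq:npmle}
(\hat G,\hat K)\in\mathop{\rm argmax}_{G\in\GG,\ K}\ \sum_{i=1}^n\log\iint\varphi(Y_i-A_i\theta-w)\,dG(\theta)\,dK(w).
\end{equation}
Here $K$ ranges over all distributions on $\RR$. The plug-in rule $\hat\delta^M=\delta_{\hat G,\varphi*\hat K}$ therefore uses none of $\epsilon$, $\lambda$ and $\nu$.

\begin{theorem}\label{thm:mallows}
Fix $\epsilon\in(0,1)$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] For a degenerate design, $\inf_n\Reg_n(\MM)>0$.
\item[(ii)] For a finite design, $\Reg_n(\MM)=n^{-1/2+o(1)}$.
\item[(iii)] For a continuous design, $\Reg_n(\MM)=n^{-1+o(1)}$.
\end{enumerate}
The rule $\hat\delta^M$ attains the rates in (ii) and (iii). If $\psi=\varphi$, its regret is at most $n^{-1+o(1)}$, uniformly over $\GG$, for finite designs as well.
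\end{theorem}

The proof is in Appendix \ref{app:B}. Two precisions suffice to cancel the noise from the characteristic functions, and this determines the relevant features of the prior at nearly the parametric rate. The difference between (ii) and (iii) lies in learning the noise where it is rare. With a continuous design, $f(y,a)$ can be extrapolated in $a$ to $f(y,0)=\psi(y)$, separately for each $y$. With a finite design, the outlier density can oscillate at a frequency that the prior annihilates at every available precision. Such an oscillation changes the Bayes rule along its whole length but is visible in the data only at its ends.

\section{Log-Concave Likelihoods}\label{sec:huber}

The Huber and Laplace densities are not analytic, so extrapolation is unavailable for them. We use instead a stability bound for the identity \eqref{eq:quantile}. Let $\SC_k$ be the set of positive, locally Lipschitz densities such that
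\begin{equation}\label{eq:class}
|\psi'(u)|\le k(1+|u|)\psi(u)\ \text{ a.e.},\qquad
\int_u^\infty\psi(\pm x)\,dx\le k\psi(\pm u)\ \text{ for }u\ge0 .
\end{equation}
Thus the score grows at most linearly and both tails have hazard rate at least $1/k$.

Consider a true pair $(G_1,\psi_1)$ and a working pair $(G_2,\psi_2)$, with marginals $f_1,f_2$ and Bayes rules $\delta_1,\delta_2$. The lack of fit $h$ and the regret $\rho$ of the working pair are defined by
\[
h_a^2=\int\big(\sqrt{f_1(y,a)}-\sqrt{f_2(y,a)}\big)^2dy,\qquad
h^2=\int h_a^2\,d\nu(a),\qquad
\rho=\iint(\delta_1-\delta_2)^2f_1\,dy\,d\nu .
\]

\begin{theorem}\label{thm:hellinger}
Suppose that the design is continuous. Let $G_1,G_2\in\GG$ and $\psi_1\in\SC_k$, and let $\psi_2$ be any density with Lipschitz constant at most $k'$. If $h\le\eta\le1/2$, then
\[
\rho\le C\eta^2\log^{14}(1/\eta),
\]
where $C$ depends only on $k$, $k'$ and $\nu$.
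\end{theorem}

For $\psi_1=\psi_2=\varphi$, inequalities of this kind are due to Jiang and Zhang \cite{jz} and, in sharp form, to Chen and Wu \cite{chenwu}. Here the two likelihoods may differ. Any working model that fits the observable data yields a good rule. With a degenerate design this is false, since $h=0$ is then compatible with $\rho>0$. The proof is in Appendix \ref{app:C}.

Let $\LL_k$ be the set of log-concave members of $\SC_k$. Let $\hat\delta^L$ be the Bayes rule of a pair that maximizes the likelihood over $\GG\times\LL_k$.

\begin{theorem}\label{thm:logconcave}
Fix $k\ge2$. There are positive constants $c,C$, depending only on $k$ and $\nu$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] For a degenerate design, $\Reg_n(\LL_k)\ge c$.
\item[(ii)] For a finite design, $c(\log n)^{-8}\le\Reg_n(\LL_k)\le C(\log n)^{-1/3}$.
\item[(iii)] For a continuous design, $cn^{-4/5}\le\Reg_n(\LL_k)\le Cn^{-4/5}(\log n)^{15}$.
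\end{enumerate}
The rule $\hat\delta^L$ satisfies both upper bounds. The lower bound in (iii) holds even when the noise is known to be standard Laplace.
\end{theorem}

The proof is in Appendix \ref{app:D}.

\subsection{Some Examples}

Suppose that the design is continuous and $G\in\GG$. The first two cases below include the three noise families in the simulations of \cite{kg}.

\begin{description}
\item[Gauss and Tukey] The Gaussian and the mixture $0.8\,\mathcal N(0,1)+0.2\,\mathcal N(0,9)$ belong to $\MM\cap\SC_k$ for suitable constants. Every $\varphi*K$ is 1-Lipschitz. Theorem \ref{thm:hellinger} and the Hellinger bound \eqref{eq:rateM} therefore give $\hat\delta^M$ a regret of order at most $(\log n)^{18}/n$.
\item[Laplace and Huber] The standard Laplace and logistic densities belong to $\LL_2$, as do Huber's densities with $\epsilon\le1/3$. The single rule $\hat\delta^L$ with $k=2$ has regret at most $n^{-4/5+o(1)}$ for all of them.
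\item[Cauchy or discrete noise] These lie outside both classes. Theorem \ref{thm:universal} applies, without a rate.
\end{description}

\section{Conclusion}

When standard errors vary, the likelihood can be estimated along with the prior, and no least favorable substitute has to be tuned. Two distinct standard errors already give uniform consistency over both of our noise classes. A continuum of them restores the exponents that are best possible with known Gaussian or Laplace noise.

Two assumptions carry the identification. The parameters must be independent of the standard errors, which can fail in applications \cite{chen}. The shape of the noise must also be the same at every $\sigma$, which in general excludes averages of unequal numbers of non-Gaussian measurements. Our rates require a bounded prior and a fixed design, and we have not determined the logarithmic or $n^{o(1)}$ factors. Finally, the objective in \eqref{eq:npmle} is concave in each argument but not jointly. The theorems concern global maximizers, and we make no claim about the cost of finding them.

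\appendix

\section{Proofs of Proposition \ref{prop:equal} and Theorem \ref{thm:universal}}\label{app:A}

Throughout the appendices $c$ and $C$ are positive constants that may depend on the design and the noise class. Optimizers are chosen measurably.

\begin{proof}[Proof of Proposition \ref{prop:equal}]
Tweedie's formula returns $\delta^T=\E[\theta+W\mid X]$, so its regret is $\E(\E[W\mid X])^2\le v$.

For the lower bound take $R$ large. Let $W_1,\dots,W_m$ be independent, with $W_j$ equal to each of $\pm R^j$ with probability $v/(2R^{2j})$, and zero otherwise. In model $j$ put $W=W_j$ and $\theta=\sum_{l\ne j}W_l$. All $m$ models have the same $X=\sum_lW_l+Z$, and their Bayes rules are $\delta^T-e_j$, where $e_j=\E[W_j\mid X]$. The possible values of $\sum_lW_l$ are at least $R$ apart and determine the summands. Hence $\E(e_j-W_j)^2\le CR^{2m}e^{-R^2/8}\to0$ as $R\to\infty$. The average regret of any rule over the $m$ models is at least
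\[
\frac1m\sum_j\E e_j^2-\E\Big(\frac1m\sum_je_j\Big)^2\longrightarrow v(1-1/m).
\]
Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
In this proof constants may also depend on $\E\theta^2$. Up to an additive constant the risk of $\delta$ is $\Lambda(\delta)=\E\Lambda(\delta,A)$, where
\[
\Lambda(\delta,a)=\E\{\delta(a\theta+U,a)^2-2\theta\,\delta(a\theta+U,a)\}.
\]
Members of $\mathcal C_r$ are bounded by $r^2$, so $|\Lambda(\delta,a)|\le Cr^4$. Let $\Omega$ be the event that $cnb\le|S_i|\le Cnb$ for all $i$. Its complement has probability at most $2ne^{-cnb}$ and contributes $o(1)$ to the regret.

Condition on $A_1,\dots,A_n$ in $\Omega$. The integral from $Y_i$ to $Y_j$ is the difference of a function of $Y_j$ and a function of $Y_i$, so its mean depends only on their marginal laws. For $j\in S_i$ that mean is
\[
\E\int_{A_i\theta+U}^{A_j\theta+U}\delta(y,A_i)\,dy
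=(A_j-A_i)\{\E\,\theta\,\delta(A_i\theta+U,A_i)+O(rb)\}.
\]
The conditional mean of $\hat\Lambda(\delta)$ is therefore $n^{-1}\sum_i\Lambda(\delta,A_i)+O(rb)$. Since $j\in S_i$ if and only if $i\in S_j$, changing one $Y_j$ changes $\hat\Lambda(\delta)$ by at most $Cr^4/(nb)$.

Both $\hat\Lambda$ and $\Lambda$ are $Cr^2/b$-Lipschitz on $\mathcal C_r$ in the supremum norm, and $\mathcal C_r$ has a $b/r^3$-net of log cardinality at most $Cr^9/b^2$. Over this net apply McDiarmid's inequality to the $Y$'s and Hoeffding's to the $A$'s. We obtain
\[
\E\Big[1_\Omega\sup_{\mathcal C_r}|\hat\Lambda-\Lambda|\Big]
\le C\Big(\frac1r+rb+\frac{r^{9}}{b^2\sqrt n}\Big)\longrightarrow0 .
\]
The regret is thus at most $\inf_{\delta\in\mathcal C_r}\E(\delta(Y,A)-\E[\theta\mid Y,A])^2+o(1)$. This tends to zero because compactly supported Lipschitz functions are dense in $L^2$ of any probability measure on $\RR\times I$.
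\end{proof}

\section{Proof of Theorem \ref{thm:mallows}}\label{app:B}

We begin with notation and standard facts that are also used in Appendices \ref{app:C} and \ref{app:D}. For two pairs with priors in $\GG$, the symbol $\Delta$ denotes the first quantity minus the second. We have $f_1\Delta\delta=\Delta N-\delta_2\Delta f$ and $f_2\Delta\delta=\Delta N-\delta_1\Delta f$, with $|\delta_j|\le1$. Hence, with $\mathcal E=|\Delta N|+|\Delta f|$,
\begin{equation}\label{eq:basic}
(\Delta\delta)^2f_1\le\min\{4f_1,\ 2\mathcal E,\ \mathcal E^2/\max(f_1,f_2)\}.
\end{equation}
Also $\int|\Delta f|\,dy\le2h_a$ and $\int(\Delta f)^2/(f_1+f_2)\,dy\le2h_a^2$.

Lower bounds use Le Cam's two-point argument. If $h^2\le1/(4n)$, the two laws of the training sample are within total variation $1/2$. For any rule and any region $B$ of the $(y,a)$ plane, the contributions of $B$ to the two regrets then sum to at least
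\begin{equation}\label{eq:lecam}
\frac14\iint_B(\Delta\delta)^2\min(f_1,f_2)\,dy\,d\nu .
\end{equation}

Upper bounds use the following consequence of Theorem 1 of Wong and Shen \cite{ws}. There are absolute constants $c_1,c_2,c_3>0$ with this property. Suppose that a class of densities has Hellinger bracketing entropy $H$, and that
\begin{equation}\label{eq:ws}
\int_{\eta^2/2^8}^{\sqrt2\eta}H^{1/2}(u/c_1)\,du\le c_2\sqrt n\,\eta^2 .
\end{equation}
Then, with probability at least $1-4e^{-c_3n\eta^2}$, every member whose likelihood is at least that of the true density is within Hellinger distance $\eta$ of it.

We also need the inequalities of Remez, Bernstein, and Markov and Nikolskii \cite{be}. Let $P$ be a polynomial of degree at most $m$, and $\|P\|=\sup_{[-1,1]}|P|$. For $E\subset[-1,1]$ of positive measure and $r\ge1$,
\begin{equation}\label{eq:poly}
\|P\|\le(8/|E|)^m\sup_E|P|,\qquad
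\sup_{|z|\le r}|P(z)|\le(3r)^m\|P\|,\qquad
\|P'\|\le Cm^4\int_{-1}^1|P| .
\end{equation}

Let $\eta$ be small and $L=\log(1/\eta)$. We write $x\preceq y$ if $x\le e^{o(L)}y$ as $\eta\to0$, uniformly in the distributions and arguments concerned. Let $g_j(z)=\int e^{iz\theta}dG_j(\theta)$, and denote other Fourier transforms by a tilde.

We need three lemmas. The first uses truncation at degree of order $L/\log L$, a device also used for Gaussian mixtures by Jung and Gao \cite{junggao}.

\begin{lemma}\label{lem:extra}
Let $D$ be entire, with $|D(z)|\le e^L$ for $|z|\le L^{1/3}$. If $E\subset[-1,1]$ has measure at least $c$, then
$\sup_{|z|\le\log L}|D(z)|\preceq\sup_E|D|+\eta^{10}$.
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $D$ of degree $m=\lceil50L/\log L\rceil$. For $|z|\le\log L$, Cauchy's estimates give $|D-P|\le2e^L(L^{-1/3}\log L)^m\le\eta^{10}$. By \eqref{eq:poly}, $|P(z)|\le(C\log L)^m\sup_E|P|$ on the same disc, and $(C\log L)^m=e^{o(L)}$.
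\end{proof}

The second is a form of the classical minimum modulus estimate.

\begin{lemma}\label{lem:min}
Let $g$ be the Fourier transform of a member of $\GG$, and let $1\le S\le L^{2/3}$. Then $g$ has at most $6S$ zeros in $|z|<2S$, each of modulus at least $\log2$. If $|z|\le S$ and $z$ is at distance at least $L^{-3}$ from these zeros, then $1\preceq|g(z)|$.
\end{lemma}

\begin{proof}
We have $g(0)=1$, $|g(z)|\le e^{|z|}$ and $|g(z)-1|\le e^{|z|}-1$. With Jensen's formula on the circle of radius $4S$, these give the first assertion. Let $B$ be the Blaschke product of these zeros for the disc $|z|<2S$. The function $2S-\log|g/B|$ is harmonic and nonnegative in that disc, and at most $2S$ at the origin. By Harnack's inequality, $\log|g/B|\ge-4S$ for $|z|\le S$. At the points in question each factor of $B$ has modulus at least $L^{-3}/(3S)$. Hence $\log|g(z)|\ge-4S-6S\log(3SL^3)=-o(L)$.
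\end{proof}

\begin{lemma}\label{lem:modulus}
Let $G_1,G_2\in\GG$, $\psi_1=\varphi*K_1\in\MM$, and $\psi_2=\varphi*K_2$ with $K_2$ arbitrary. Suppose that the design is finite or continuous and that $h\le\eta$. Then $\rho\preceq\eta$. If the design is continuous, or if $\psi_1=\varphi$, then $\rho\preceq\eta^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.}
There are two disjoint closed intervals of positive $\nu$-measure. So we can find $\alpha<\beta$ in $I$ with $\beta-\alpha\ge c$ and $h_\alpha,h_\beta\le C\eta$. Put
\[
D(z)=g_1(\alpha z)g_2(\beta z)-g_2(\alpha z)g_1(\beta z).
\]
Since $\tilde f_j(t,a)=g_j(at)\tilde\psi_j(t)$, for real $t$ we have
\begin{equation}\label{eq:cross}
|D(t)\tilde\psi_1(t)|=|g_2(\beta t)\Delta\tilde f(t,\alpha)-g_2(\alpha t)\Delta\tilde f(t,\beta)|\le C\eta .
\end{equation}
Let $t_0=\sqrt{L/\log L}$ and $T=t_0\log L$. The Fej\'er kernel is nonnegative, so
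\[
\int_{-1}^1(1-|s|)\tilde K_1(t_0s)\,ds\ge K_1(\{0\})\ge1-\epsilon .
\]
Hence $|\tilde K_1(t_0s)|\ge(1-\epsilon)/2$ on a subset of $[-1,1]$ of measure at least $(1-\epsilon)/2$. There \eqref{eq:cross} gives $|D(t_0s)|\le C\eta e^{t_0^2/2}\preceq\eta$. Because $|D(z)|\le2e^{2a_+|z|}$, Lemma \ref{lem:extra} applies to $D(t_0\,\cdot)$ and yields $|D(z)|\preceq\eta$ for $|z|\le T$. As $D(0)=0$, Schwarz's lemma improves this to $|D(z)|\preceq\eta|z|/T$.

Apply Lemma \ref{lem:min} to $g_2$ with $S=a_+T$. Some line $\ell$ through the origin makes an angle of at least $\pi/(12S)$ with each of the zeros, and so stays at distance at least $L^{-3}$ from them. Put $q=g_1/g_2$. For $z\in\ell$ with $|z|\le T$,
\[
|q(\beta z)-q(\alpha z)|=\frac{|D(z)|}{|g_2(\alpha z)g_2(\beta z)|}\preceq\frac{\eta|z|}T .
\]
Replace $z$ by $(\alpha/\beta)^jz$ and sum over $j\ge0$. The differences telescope and $q(0)=1$, so $|q(\beta z)-1|\preceq\eta$. Since $|g_2(\beta z)|\le e^S\preceq1$, we get $|\Delta g(\beta z)|\preceq\eta$ on this segment. Lemma \ref{lem:extra}, applied along $\ell$, extends the bound to the disc $|z|\le T$. As $T/\sqrt L\to\infty$, Cauchy's estimate gives
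\begin{equation}\label{eq:prior}
|\Delta g(\zeta)|+|\Delta g'(\zeta)|\preceq\eta\qquad\text{for complex }|\zeta|\le10a_+\sqrt L .
\end{equation}

\emph{Step 2: reduction to the noise.}
Let $Z$ be standard Gaussian. For $j\in\{0,1\}$ and $a\in I$,
\[
\int\theta^j\varphi(x-a\theta)\,d\Delta G(\theta)=\varphi(x)\,\E\int\theta^je^{a\theta(x+iZ)}\,d\Delta G(\theta).
\]
For $|x|\le5\sqrt L$, use \eqref{eq:prior} on the event $|Z|\le5\sqrt L$. Its complement has probability at most $\eta^{12}$, and the inner integral is always at most $2e^{5a_+\sqrt L}$ in modulus. For $|x|>5\sqrt L$ the left side is at most $\eta^{10}$ in modulus. Thus, for all $x$,
\begin{equation}\label{eq:smooth}
\Big|\int\theta^j\varphi(x-a\theta)\,d\Delta G(\theta)\Big|\preceq\eta\varphi(x)+\eta^{10}.
\end{equation}

Splitting at $|x|=6\sqrt L$ shows that $\varphi(x+s)\le e^{C\sqrt L}\varphi(x)+\eta^{10}$ for $|s|\le a_+$. So for any measure $K\ge0$ of mass at most one,
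\begin{equation}\label{eq:shift}
(\varphi*K)(y+s)\preceq(\varphi*K)(y)+\eta^{10},\qquad|s|\le a_+ .
\end{equation}
Put $V=\psi_1+\psi_2+\eta^4$. Then $V(y+s)\preceq V(y)$ for such $s$, and $V\preceq f_1+f_2+\eta^4\preceq V$. Choose $R=CL$ so that $\psi_1$ has mass at most $\eta^2$ on $|u|>R-2a_+$, and write $\|u\|_V^2=\int_{-R}^Ru^2/V$. We then have
\begin{equation}\label{eq:fV}
\int\|\Delta f(\cdot,a)\|_V^2\,d\nu(a)\preceq\eta^2 .
\end{equation}
Convolving \eqref{eq:smooth} with $K_1$ gives
\[
|\Delta N(y,a)|\preceq\eta V(y)+\int|\Delta\psi(y-a\theta)|\,dG_2(\theta).
\]
The points with $|y|>R-a_+$ or $f_1+f_2\le\eta^4$ contribute $O(\eta^2)$ to $\rho$. At all other points $V\preceq\max(f_1,f_2)$. So \eqref{eq:basic}, \eqref{eq:fV} and Jensen's inequality give
\begin{equation}\label{eq:reduce}
\rho\preceq\eta+\|\Delta\psi\|_1,\qquad\rho\preceq\eta^2+\|\Delta\psi\|_V^2 .
\end{equation}

\emph{Step 3: the general bound.}
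For real $t$,
\begin{equation}\label{eq:divide}
g_2(\alpha t)\Delta\tilde\psi(t)=\Delta\tilde f(t,\alpha)-\Delta g(\alpha t)\tilde\psi_1(t).
\end{equation}
By \eqref{eq:prior} and Lemma \ref{lem:min}, $|\Delta\tilde\psi(t)|\preceq\eta$ for $|t|\le5\sqrt L$, outside a set of measure $O(SL^{-3})\le1/R$. On that set $|\Delta\tilde\psi|\le\|\Delta\psi\|_1$, and everywhere $|\Delta\tilde\psi(t)|\le2e^{-t^2/2}$. Plancherel's theorem gives
\[
2\pi\|\Delta\psi\|_2^2\le e^{o(L)}\eta^2+\|\Delta\psi\|_1^2/R .
\]
The mass of $\psi_2$ outside $[-R,R]$ is at most $\PP_2(|Y|>R-a_+)\le\eta^2+\eta$. Therefore $\|\Delta\psi\|_1\le\sqrt{2R}\,\|\Delta\psi\|_2+3\eta$, and
\[
\|\Delta\psi\|_1^2\le4R\|\Delta\psi\|_2^2+18\eta^2\le\frac2\pi\|\Delta\psi\|_1^2+e^{o(L)}\eta^2 .
\]
Hence $\|\Delta\psi\|_1\preceq\eta$, and $\rho\preceq\eta$ by \eqref{eq:reduce}.

\emph{Step 4: continuous designs.}
Fix $y$. The function $a\mapsto\Delta f(y,a)$ is entire, is bounded in modulus by $e^{|a|^2/2}$, and equals $\Delta\psi(y)$ at $a=0$. By Markov's inequality its square is at most $2\int\Delta f(y,a)^2d\nu(a)$ on a subset of $I$ of Lebesgue measure at least $c$. Lemma \ref{lem:extra}, applied to $z\mapsto\Delta f(y,a_+z)$, gives
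\[
\Delta\psi(y)^2\preceq\int\Delta f(y,a)^2\,d\nu(a)+\eta^{20}.
\]
Now \eqref{eq:fV} gives $\|\Delta\psi\|_V\preceq\eta$, and \eqref{eq:reduce} gives $\rho\preceq\eta^2$.

\emph{Step 5: Gaussian noise.}
Let $\psi_1=\varphi$. For $|t|\le1/(2a_+)$ we have $|g_2(\alpha t)|\ge1/2$, so \eqref{eq:divide} gives $|\tilde K_2(t)-1|\preceq\eta$. Average the real part over this interval, and then use the imaginary part at its endpoint. This gives
\[
\int\min(w^2,1)\,dK_2(w)\preceq\eta,\qquad\Big|\int_{|w|\le1}w\,dK_2(w)\Big|\preceq\eta .
\]
Let $p(y)=\int_{|w|>1}\varphi(y-w)\,dK_2(w)\ge0$. Since $|\varphi^{(j)}(y+s)|\preceq V(y)$ for $j\le2$ and $|s|\le1$, Taylor's theorem gives $|\psi_2-\varphi-p|\preceq\eta V$. Use \eqref{eq:shift} for $p$, and then \eqref{eq:smooth} with $j=0$. For every $a\in I$,
\[
p(y)\preceq\int p(y-a\theta)\,dG_2(\theta)+\eta^{10}\preceq|\Delta f(y,a)|+\eta V(y).
\]
So $|\Delta\psi|\preceq|\Delta f(\cdot,a)|+\eta V$. Again \eqref{eq:fV} and \eqref{eq:reduce} give $\rho\preceq\eta^2$.
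\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mallows}]
\emph{Upper bounds.}
Moving any mass of $K$ from outside the interval $|w|\le\max_i|Y_i|+a_+$ to the nearer endpoint increases the likelihood. So a maximizer exists by compactness, and $\hat K$ is supported in that interval. With probability at least $1-1/n$ we have $\max_i|Y_i|\le R_n=C\log n$.

Consider the marginals $f$ with $G\in\GG$ and $K$ supported in $|w|\le R_n+a_+$. They are analytic in $(y,a)$, and uniformly bounded when both imaginary parts are at most 2 in modulus. Cover $[-2R_n,2R_n]\times I$ by $O(\log n)$ unit squares. On each take a Taylor polynomial of degree $O(\log n)$ and round its coefficients. This gives a uniform $n^{-3}$-net of log cardinality $O(\log^4n)$. For $|y|>2R_n$ the marginals have an envelope of integral $o(n^{-3})$. Hence $H(u)\le C\log^4n$ for $u\ge1/n$. By \eqref{eq:ws}, with probability at least $1-2/n$ the fitted pair satisfies
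\begin{equation}\label{eq:rateM}
h\le C(\log n)^2/\sqrt n .
\end{equation}
Since $\rho\le4$ always, all the upper bounds follow from Lemma \ref{lem:modulus}.

\emph{Lower bounds in (i) and (iii).}
Suppose $A\equiv a$. Let $W$ equal each of $\pm b$ with probability $\epsilon/2$ and zero otherwise, where $b>0$ is small. The models $(\theta,U)=(0,Z+W)$ and $(\theta,U)=(W/a,Z)$ have $h=0$ and different Bayes rules, so \eqref{eq:lecam} gives (i). For (iii), take Gaussian noise and point mass priors at $0$ and $c/\sqrt n$.

\emph{Lower bound in (ii).}
Let $a_1<\dots<a_J$ be the support of $\nu$, and put $\omega=\sum_j\pi/(2a_j)$. Let $G\in\GG$ be the law of $\sum_j\xi_j\pi/(2a_j\omega)$, where the $\xi_j$ are independent random signs. Its Fourier transform
\[
g(t)=\prod_j\cos\frac{\pi t}{2a_j\omega}
\]
vanishes at every $a_j\omega$, and $g'(a_1\omega)\ne0$. Both models will have this prior.

Let $d$ be the least multiple of $\pi/\omega$ exceeding $2\sqrt{\log n}$. Put $p=e^{-4\lambda d}$ and $\kappa=c\sqrt{p/n}$. Let $E$ be the set of points within $2a_+$ of $\{\pm d,\pm3d\}$. Give $K_\pm$ the absolutely continuous part
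\[
\big[\,p\,1\{w\in E\}+\kappa(1\pm\cos\omega w)\,1\{d\le|w|\le3d\}\,\big]\,dw ,
\]
and put the remaining mass, which is the same for both signs, at zero. For large $n$ both $\varphi*K_\pm$ lie in $\MM$.

The two laws of $a_j\theta+W$, with $W\sim K_\pm$, have the same atoms. Because $g(a_j\omega)=0$, their densities differ only within $a_+$ of $\{\pm d,\pm3d\}$. There they differ by at most $2\kappa$ and are both at least $p$. Adding Gaussian noise cannot increase Hellinger distance, so $h^2\le C\kappa^2/p\le1/(4n)$ for small $c$.

Now take $a=a_1$ and $|y-2d|\le\pi/\omega$. Values of $w$ at distance at least $d-C$ from $y$ contribute at most $n^{-2+o(1)}=o(\kappa)$ to $f_\pm$ and $N_\pm$. Hence
\[
f_\pm=\kappa+o(\kappa),\qquad
N_+-N_-=-2\kappa e^{-\omega^2/2}g'(a_1\omega)\sin\omega y+o(\kappa).
\]
So \eqref{eq:lecam} is at least a constant times $\kappa=n^{-1/2-o(1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:hellinger}}\label{app:C}

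We may assume that $\eta$ is small, since $\rho\le4$. As before $L=\log(1/\eta)$. We need a local inequality of Bernstein type.

\begin{lemma}\label{lem:local}
Let $J$ be an interval of length between $s/2$ and $s$. Let $D$ be analytic and bounded by $C$ on the disc of radius $2s$ about the midpoint of $J$. Then
\[
\sup_J|D'|\le\frac Cs\Big(\frac{L^4}{|J|}\int_J|D|+\eta^4\Big).
\]
\end{lemma}

\begin{proof}
The Taylor polynomial $P$ of degree $\lceil8L\rceil$ satisfies $|D-P|\le C\eta^5$ on the concentric disc of radius $s$. Hence $|D'-P'|\le C\eta^5/s$ on $J$. Apply the last inequality of \eqref{eq:poly} to $P$, rescaled to $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hellinger}]
\emph{Step 1: the true marginal.}
For $\psi\in\SC_k$, the second condition in \eqref{eq:class} gives $\PP(|U|>u)\le e^{-u/k}$ and $\psi(0)\ge1/(2k)$. By the first condition, $\psi$ changes by a bounded factor within distance $1/(1+|u|)$ of $u$. It follows that
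\begin{equation}\label{eq:envelope}
\psi(u)+|\psi'(u)|\le Ce^{-c|u|}\ \text{ a.e.},\qquad\psi(u)\ge c\ \text{ for }|u|\le a_+ .
\end{equation}
Write $f=f_1$. Mixing over $G_1$, we get $1-F_1\le Cf$ for $y\ge0$ and $F_1\le Cf$ for $y\le0$. We also get $|\partial_yf|+|\partial_af|\le C(1+|y|)f$.

Choose $R=CL$ with $\PP_1(|Y|>R)\le\eta^2$. Put $B=[-R,R]\times I$ and $B^+=[-R-1,R+1]\times I$. Then $\log f$ is $CL$-Lipschitz on $B^+$. Up to constants we may replace $d\nu$ by $da$.

\emph{Step 2: a measure of size.}
Say that $u$ has size $M$ on a region if $|u|\le u_1+u_2$ there, for nonnegative functions with
\[
\iint u_1^2/f\le M^2\eta^2,\qquad\iint u_2\le M\eta^2 .
\]
By Minkowski's inequality, sizes add under sums and integrals. The constant $\eta^3$ has size $C$ on $B$. If $\mathcal E\le u_1+u_2$, then \eqref{eq:basic} gives $(\Delta\delta)^2f\le4u_1^2/f+4u_2$. It therefore suffices to show that $\mathcal E$ has size $CL^7$ on $B$.

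With $\xi=\sqrt{f_2}-\sqrt f$ we have $|\Delta f|\le2\sqrt f\,|\xi|+\xi^2$, so $\Delta f$ has size $C$ on $B^+$. Integrate this bound over $(y,\infty)$ if $y\ge0$, and over $(-\infty,y)$ otherwise. The Cauchy--Schwarz inequality and Step 1 give $|\Delta F|\le C\sqrt f\,h_a+h_a^2$. So $\Delta F$ has size $CL$ on $B^+$.

\emph{Step 3: decomposition by scale.}
Let $P_su(y,a)=\int u(y+sz,a)\varphi(z)\,dz$, and put $s_0=\eta^3$ and $s_1=L^{-2}$. Both noise densities are Lipschitz, so $|\Delta N-P_{s_0}\Delta N|\le C\eta^3$. From $N=-\partial_aF$ and $\partial_sP_s=s\,\partial_y^2P_s$ we obtain
\begin{equation}\label{eq:scales}
P_{s_0}\Delta N=-\partial_aP_{s_1}\Delta F+\int_{s_0}^{s_1}\partial_a\big(s\,\partial_yP_s\Delta f\big)\,ds .
\end{equation}
Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density and $\Psi_j$ the distribution function of $\psi_j$. Then
\begin{align*}
P_sF_j(y,a)&=\iint\varphi_s(y-a\theta-u)\,\Psi_j(u)\,du\,dG_j(\theta),\\
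s\,\partial_yP_sf_j(y,a)&=\iint s\,\varphi_s'(y-a\theta-u)\,\psi_j(u)\,du\,dG_j(\theta).
\end{align*}
Both expressions are entire in $a$. Because $|\theta|\le1$ and Lipschitz densities are bounded, both are bounded by $C$ for $|\mathrm{Im}\,a|\le2s$.

Divide $I$ into $\lceil|I|/s\rceil$ equal intervals, and let $J_s(a)$ be the one containing $a$. Define
\[
\mathcal T_su(y,a)=\frac1{|J_s(a)|}\int_{J_s(a)}\int_{|z|\le L}|u(y+sz,a')|\,(1+|z|)\varphi(z)\,dz\,da' .
\]
Note that $s\,\partial_yP_su=\int u(y+sz,a)\,z\varphi(z)\,dz$. For bounded $u$, the range $|z|>L$ contributes $O(e^{-L^2/2})$ to this integral and to $P_su$. Applying Lemma \ref{lem:local} to each term of \eqref{eq:scales}, we find that on $B$
\[
|\Delta N|\le CL^6\,\mathcal T_{s_1}\Delta F+CL^4\int_{s_0}^{s_1}\mathcal T_s\Delta f\,\frac{ds}s+C\eta^3 .
\]
For $s\le s_1$, the operator $\mathcal T_s$ averages over distances at most $1/L$ in each coordinate, across which $f$ changes by a bounded factor. By the Cauchy--Schwarz inequality and Fubini's theorem, it takes functions of size $M$ on $B^+$ to functions of size $CM$ on $B$. Since $\log(s_1/s_0)\le3L$, the size of $\Delta N$ on $B$ is at most $C(L^7+L^5+1)$. This proves the theorem.
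\end{proof}

\section{Proof of Theorem \ref{thm:logconcave}}\label{app:D}

By \eqref{eq:class} and \eqref{eq:envelope}, $\LL_k$ is compact under uniform convergence, so a maximizer of the likelihood exists.

\begin{lemma}\label{lem:entropy}
The marginals generated by $\GG\times\LL_k$ have Hellinger bracketing entropy $H(\gamma)\le C\gamma^{-1/2}\log(1/\gamma)$ for small $\gamma$.
\end{lemma}

\begin{proof}
We use Bronshtein's theorem \cite{bronshtein}: the convex 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ have a uniform $\gamma$-net of log cardinality at most $C\gamma^{-1/2}$.

By \eqref{eq:envelope} we can take $R=C\log(1/\gamma)$ so that the marginals have an envelope of integral at most $\gamma^2$ on $|y|>R$. On $|u|\le R+a_+$ the function $-\log\psi$ is convex, $CR$-Lipschitz and bounded by $CR^2$. So there is a subset of $\LL_k$, of log cardinality at most $CR\gamma^{-1/2}$, that contains for each $\psi$ a density $\psi^\circ$ with $|\log(\psi/\psi^\circ)|\le\gamma$ on this range.

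Divide $[-1,1]$ into $\lceil R\rceil$ intervals $J$ of equal length $\ell$. Write $G=\sum_Jp_JG_J$, where $G_J$ is a law on $J$. The function $\Gamma_J(x)=\int(\theta-x)_+\,dG_J(\theta)$ is convex, 1-Lipschitz and at most $\ell$ on $J$. So from a set of log cardinality $C\gamma^{-1/2}$ we can choose a law $G_J^\circ$ on $J$ whose corresponding function is within $\gamma\ell$ of $\Gamma_J$.

Fix $|y|\le R$ and $a\in I$, and put $q(\theta)=\psi^\circ(y-a\theta)$. The function $(\log q)'$ is monotone and bounded by $CR$. Hence $q$ changes by a bounded factor on $J$, and both $\sup_J|q'|$ and the variation of $q'$ on $J$ are at most $CR\inf_Jq$. If $x_0$ is the left endpoint of $J$, then
\[
\int q\,dG_J=q(x_0)+q'(x_0+)\,\Gamma_J(x_0)+\int_{(x_0,x_0+\ell)}\Gamma_J\,dq' .
\]
It follows that $|\int q\,d(G_J-G_J^\circ)|\le C\gamma\int q\,dG_J^\circ$.

Finally round each $p_J$ down to a multiple of $\gamma^3$, and let $f^\circ$ be the resulting mixture. On $|y|\le R$ we have $|f-f^\circ|\le C\gamma f^\circ+CR\gamma^3$. Together with the envelope this is a bracket of Hellinger width $C\gamma$. The logarithm of the number of brackets is at most $CR\gamma^{-1/2}$.
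\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
Part (i) follows from the example used for Theorem \ref{thm:mallows}(i), with any $\epsilon\in(0,1)$. For small $b$ both of its noise densities lie in $\LL_2$.

\emph{Upper bound in (iii).}
By Lemma \ref{lem:entropy}, \eqref{eq:ws} holds with $\eta=C(\log n/n)^{2/5}$. So, for any design, the fitted pair has $h\le\eta$ with probability at least $1-1/n$. By \eqref{eq:envelope} the fitted noise density is $C$-Lipschitz, and Theorem \ref{thm:hellinger} applies.

\emph{Upper bound in (ii).}
It suffices to show that $h\le\eta$ implies $\rho\le CL^{-1/3}$. Take $\alpha$, $\beta$ and $D$ as in Step 1 of the proof of Lemma \ref{lem:modulus}. For real $|t|\le c$, each of $\tilde\psi_1(t)$, $g_2(\alpha t)$ and $g_2(\beta t)$ has modulus at least $1/2$. There \eqref{eq:cross} and $D(0)=0$ give $|D(t)|\le C\min(\eta,|t|)$. The telescoping sum, now taken along the real axis, gives $|\Delta g(t)|\le C\eta L$ on a fixed interval about zero.

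Let $P$ be the Taylor polynomial of $\Delta g$ of degree $m=\lfloor L/\log L\rfloor$. For $|z|\le m/(2e)$ we have $|\Delta g-P|\le2(e|z|/m)^m$. So $|P|\le\eta^{1-o(1)}$ on the fixed interval. By \eqref{eq:poly}, both $P$ and $\Delta g$ are at most $\eta^{1/2-o(1)}$ in modulus for $|z|\le2a_+\sqrt L$. Hence $|\Delta g|+|\Delta g'|\le\eta^{1/3}$ for $|z|\le a_+\sqrt L$. By \eqref{eq:divide} and Lemma \ref{lem:min}, $|\Delta\tilde\psi(t)|\le\eta^{1/4}$ for $|t|\le\sqrt L$, outside a set of measure $O(L^{-2})$.

At the same $t$, the transform $\Delta\tilde N(t,a)$ is $O(\eta^{1/4})$ for every $a\in I$. At all $t$ it is bounded by $|\tilde\psi_1|+|\tilde\psi_2|$, and $\int t^2|\tilde\psi_j|^2dt\le C$ by \eqref{eq:envelope}. Thus $\|\Delta N(\cdot,a)\|_2^2\le C/L$. Since $|\Delta N|\le Ce^{-c|y|}$, we get $\|\Delta N(\cdot,a)\|_1\le C\sqrt{\log L/L}$. Now apply \eqref{eq:basic}.

\emph{Lower bound in (ii).}
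Fix a support point $a_0$ of $\nu$. Let $p_0$ be the density proportional to $\exp\{-1/(1-\theta^2)\}$ on $(-1,1)$, and let $b(x)=\kappa p_0(4x)$ for a small constant $\kappa$. For large $T$ put
\[
\mu(\theta)=b(\theta)\sin(a_0T\theta),\qquad\chi(u)=T^{-2}b(u)\sin(Tu).
\]
For $s\in\{0,1/4\}$ take the prior density $p_0+\mu(\cdot-s)$ and the noise density $\varphi+\chi(\cdot+a_0s)$. Both perturbations integrate to zero. The second has fixed compact support and $C^2$ norm $O(\kappa)$. So for small $\kappa$ both pairs lie in $\GG\times\LL_2$.

Expand the marginal $f_s$ and the numerator $N_s$ into four terms each. The term with no perturbation does not depend on $s$. The others are sums of oscillatory integrals over $\theta\in[-1,1]$, with frequencies $a_0T$, $aT$ and $(a\pm a_0)T$. Their amplitudes are compactly supported, with $j$th derivatives at most $C^{j+1}(j!)^2e^{-|y|}$. Because the design is finite, each nonzero frequency is at least $cT$ in absolute value. Integrating by parts about $c\sqrt T$ times bounds the corresponding integral by $Ce^{-c\sqrt T-|y|}$.

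Only the term containing both perturbations, at $a=a_0$, remains. In $f_s$ it equals
\[
q(y)=\int\mu(\theta)\chi(y-a_0\theta)\,d\theta
=-\frac{\cos Ty}{2T^2}\int b(\theta)b(y-a_0\theta)\,d\theta+O(e^{-c\sqrt T})
\]
for both values of $s$. In $N_s$ it equals $\int\theta\mu(\theta)\chi(y-a_0\theta)\,d\theta+sq(y)$. Taking $T=C\log^2n$, we get $h^2\le\iint|\Delta f|\,dy\,d\nu\le1/(4n)$. For $a=a_0$ and $|y|\le1$, the marginals are bounded above and below, and $|\Delta N|=|q|/4+O(1/n)$. So \eqref{eq:lecam} is at least $cT^{-4}$, which is of order $(\log n)^{-8}$.

\emph{Lower bound in (iii).}
Let $\psi(u)=e^{-|u|}/2$, and consider priors with densities between $1/4$ and $3/4$ on $[-1,1]$. For all of them $f$ is of exact order $e^{-|y|}$, and $\delta\le1-2c_0$ for a constant $c_0>0$. Place $m=\lfloor c_0/\ell\rfloor$ disjoint intervals $J_j=(\theta_j,\theta_j+\ell)$ in $[1-c_0,1]$. Let $B_j(\theta)=\ell^2b((\theta-\theta_j)/\ell)$, where $b\not\equiv0$ is smooth, is supported in $(0,1)$, and has $|b''|\le1/4$. Take the prior densities
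\[
\frac12+\sum_j\omega_jB_j'',\qquad\omega\in\{0,1\}^m .
\]
The distribution $\psi-\psi''$ is a unit mass at zero. Two integrations by parts therefore show that switching $\omega_j$ from 0 to 1 changes $f$ and $N$ by
\[
-aB_j(y/a)+O(\ell^3e^{-|y|})\qquad\text{and}\qquad-yB_j(y/a)+O(\ell^3e^{-|y|}).
\]
Thus $h^2\le C\ell^5\le1/(4n)$ for $\ell=cn^{-1/5}$. On the region $\{y/a\in J_j\}$ we have $y/a-\delta\ge c_0$, so $|\Delta\delta|\ge c|B_j(y/a)|-C\ell^3$ there. For this region \eqref{eq:lecam} is at least $c\ell^5$. The $m$ regions are disjoint. Averaging over $\omega$ and pairing the values that differ in coordinate $j$, as in Assouad's lemma, bounds the regret below by $cm\ell^5$. This is of order $n^{-4/5}$.
\end{proof}

\end{document}
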